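# The Critical Exponent of AMSGrad-Enhanced Neural Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergence results for adaptive temporal difference (TD) learning usually assume conditions under which plain TD is already stable. This paper shows that coordinate-wise adaptivity can itself supply stability, and determines how much is needed. A wide two-layer ReLU network is trained by semi-gradient Q-learning along one off-policy trajectory, with no target network, replay, projection or regularizer. The square root in AMSGrad is replaced by a power $p$. For states on the unit sphere of $\mathbb R^d$, $d\ge3$, we prove that the method learns the optimal action-value function over all well-explored processes and all discount factors if and only if $p\ge 2-2/(d+3)$. No smoothness or realizability is assumed. Below the threshold, which covers plain Q-learning and ordinary AMSGrad, errors can grow exponentially. For $p=2$ and Lipschitz processes, the last iterate has uniform error $T^{-1/(d+1)+o(1)}$ after $T$ samples, and this exponent is minimax optimal.

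**Keywords:** Reinforcement learning; Q-learning; Neural networks; Adaptive methods; Deadly triad.

## 1. Introduction

Value-based reinforcement learning combines bootstrapped targets, off-policy data and function approximation. This combination can be unstable even for linear models [1]. In practice it is run with an Adam-type optimizer, so it is natural to ask what the optimizer contributes to stability.

Fu and Wu [2] combined neural TD with AMSGrad [3], aiming to reach the optimal action-value function $Q^*$ from Markov observations. Related bounds appear in [4, 5]. The argument in [2] projects the weights and rests on a monotonicity inequality. For the maximizing target needed to reach $Q^*$, such inequalities are obtained from versions of the condition
$$\mathbb E[h(s,a)^2]>\gamma^2\,\mathbb E[\max_{a'}h(s,a')^2]$$
for all nonzero $h$ in the linearized model [6, 7, 8]. If the network has one output per action, we may place the same function on each output in turn and add the inequalities. This forces $\gamma^2<1/|\mathcal A|$.

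Other guarantees change the learning scheme. They use target networks [9, 10], nonexpansive approximators [11, 12], nearest neighbors [13, 14], or sufficiently strong regularization and noise [15]. Closest in motivation, Achiam et al. [16] link divergence to the off-diagonal part of the tangent kernel and propose a matrix preconditioner. Qiao et al. [17] give a local stability criterion for Adam with a frozen preconditioner. Neither shows that a diagonal preconditioner can produce global convergence.

We study the update $m_t/(\epsilon+\hat v_t)^p$, which was proposed for $p\le 1/2$ in [18]. Our contributions are as follows.

- For $p\ge p_c:=2-2/(d+3)$, the algorithm learns $Q^*$ for every discount factor, even when rewards and transitions are merely measurable.
- For every $p<p_c$, it fails on smooth two-action processes with the same network. Thus $2$ is the smallest exponent that works in all dimensions.
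- For $p\ge2$, we give a finite-time bound with the minimax exponent for Lipschitz processes.

The mechanism is geometric. A few randomly initialized neurons are active only on small caps of the sphere, and the optimizer enlarges their steps. At $p_c$ these neurons take over the kernel, and learning becomes local. Cap-localized ReLU neurons were used for a different purpose in [19].

Section 2 fixes notation. Section 3 gives the algorithm and assumptions. Section 4 states and proves the results, and Section 5 concludes.

## 2. Preliminaries

Let $\mathcal S$ be the unit sphere of $\mathbb R^d$, $d\ge 3$, with uniform probability measure $ds$. Let $\mathcal A$ be finite and $\gamma\in(0,1)$. A pair $x=(s,a)$ produces a random reward $R$ and a next state with law $P(\cdot|x)$. The Bellman operator
$$\mathcal TQ(x)=\mathbb E\big[R+\gamma\max_{a'}Q(s',a')\mid x\big]$$
is a $\gamma$-contraction in the supremum norm $\|\cdot\|$, with fixed point $Q^*$.

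A fixed behavior policy generates observations $o_t=(s_t,a_t,R_t,s_{t+1})$. The TD error of $Q$ at $o=(s,a,R,s')$ is
$$\Delta[Q](o)=Q(s,a)-R-\gamma\max_{a'}Q(s',a').$$

We use the network
$$f(\theta;s,a)=\sum_{i=1}^N\omega_{i,a}\,(w_i^\top s-b_i)_+ ,\qquad \theta=(\omega,w,b).$$
Initially $\omega=0$, while the $w_i$ and $b_i$ are independent and uniform on $\mathcal S$ and $[-1,1]$. Write $\phi_i(s)$ for the initial value of $(w_i^\top s-b_i)_+$, and $\phi$ for a generic such neuron. Set
$$q_j(b)=\int\phi(s)^j\,ds,\qquad j=1,2 .$$

## 3. Problem Setup, Algorithm Design, and Assumptions

Fix $B\ge1$.

**Assumption 1.** $|R|\le B$ and $\mathbb E[R^2|x]\ge1/B$ for all $x$.

The lower bound can be arranged by adding a constant to the rewards and enlarging $B$.

**Assumption 2.** The chain $(s_t,a_t)$ has a stationary density $\mu$ with $\mu(s,a)\ge1/B$ and $\sum_a\mu(s,a)\le B$. From every start, its total variation distance from stationarity after $t$ steps is at most $Be^{-t/B}$.

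The next assumption is needed only for the rate.

**Assumption 3.** Given $x$, the reward and next state are independent. The maps $\mu(x)$, $\mathbb E[R|x]$, $\mathbb E[R^2|x]$ and $P(\cdot|x)$ are $B$-Lipschitz in $s$, the last in total variation.

Fix $p\ge0$, $\alpha>0$ and $\beta_1\in[0,1)$. An integer $n$ sets the time scale, and $\tau>0$ is the training length in units of $n$ steps. Put
$$r=n^{-1/(d+1)},\qquad \beta_2=1-\tfrac1n,\qquad T=n+\lfloor\tau n\rfloor,\qquad Z=\alpha^{-1}\,\mathbb E\frac{q_1(b)^2}{(\epsilon+q_2(b))^p}.$$
Throughout, $N\ge n^5$, $r^{d+3}\le\epsilon\le1$, and $\epsilon\to0$ as $n\to\infty$. The step size is $\alpha_t=0$ during the warm-up $t<n$, and $\alpha_t=1/(nNZ)$ afterwards. None of these choices uses knowledge of the process.

**Algorithm 1** Neural Q-learning with AMSGrad of exponent $p$

1. Initialize $\theta_1$ as in Section 2, and set $m_0=v_0=\hat v_0=0$.
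2. For $t=1,\dots,T-1$, with $Q_t=f(\theta_t;\cdot)$ and coordinate-wise operations:
   - $g_t=\Delta[Q_t](o_t)\,\nabla_\theta f(\theta_t;s_t,a_t)$
   - $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$
   - $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$ and $\hat v_t=\max(\hat v_{t-1},v_t)$
   - $\theta_{t+1}=\theta_t-\alpha_t\,m_t/(\epsilon+\hat v_t)^p$
3. Output $Q_T$.

Both layers are trained. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the norms of $L^1(\mu)$ and $L^2(\mu)$.

**Definition 1.** The exponent $p$ is *safe* if, for all $B$, $\gamma$ and $\xi>0$, there is a $\tau$ such that every process satisfying Assumptions 1 and 2 has $\Pr(\|Q_T-Q^*\|_2\le\xi)\to1$ as $n\to\infty$.

## 4. Convergence Analysis

Unless stated otherwise, constants $C$ depend only on $d,p,\alpha,\beta_1,B,\gamma$, and $n$ is sufficiently large. The first lemma locates the threshold.

**Lemma 1.** Let $\ell=\sqrt{1-b}$, $\rho=Z^{-1}(\epsilon+q_2(b))^{-p}$, and
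$$k(s,s')=\mathbb E[\rho\,\phi(s)\phi(s')],\qquad \chi=\int k(s,s')\,|s-s'|\,ds' .$$
Then $\int k(s,s')\,ds'=\alpha$, and the following hold.

(a) $\rho\le Cr^{-2d-4}$, $\ \rho\ell^4\le Cr^{-2d}$, $\ k\le Cr^{1-d}$, $\ \phi^2\le\ell^4\le Cr^{1-d}(\epsilon+q_2)$, and $q_1\phi\le Cq_2$.

(b) If $p\ge p_c$, then $\chi\to0$. If $p\ge2$, then $\chi\le C\epsilon^{1/(d+3)}$.

(c) If $p<p_c$, then $\mathbb E[q_1^2q_2^{-p}]<\infty$.

**Theorem 1.** Let $p\ge p_c$, and let Assumptions 1 and 2 hold. There is $\lambda=\lambda(d,p,\alpha,B,\gamma)>0$ such that, for every fixed $\tau$, with probability at least $1-1/n$,
$$\|Q_T-Q^*\|_2\le\frac{B}{1-\gamma}e^{-\lambda\tau}+o(1)\qquad(n\to\infty).$$

**Theorem 2.** Let $0\le p<p_c$. There are $\gamma<1$, $B$ and $c_0>0$ with the following property. For every $\tau>0$, some two-action process satisfying Assumptions 1–3 has
$$\|Q_T-Q^*\|_2\ge c_0$$
with probability at least $1-1/n$, for all large $n$.

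Together, these theorems say that **$p$ is safe if and only if $p\ge2-2/(d+3)$.**

**Theorem 3.** Let Assumptions 1–3 hold, $p\ge2$, $\epsilon=r^{d+3}$ and $\tau\le\log n\log\log n$. Put $\vartheta=\log_2\frac{2d}{d+1}<1$. With probability at least $1-1/n$,
$$\|Q_T-Q^*\|\le\frac{B}{1-\gamma}e^{-\lambda\tau}+n^{-1/(d+1)}(\log n)^3e^{C(1+\tau)^\vartheta}.$$
For $\tau=\log n\log\log n$, the right side is $T^{-1/(d+1)+o(1)}$.

**Proof of Lemma 1.** We have $\phi(s)=(\ell^2-|s-w|^2/2)_+$. Hence $\phi\le\ell^2$, its support has diameter at most $3\ell$, and
$$q_1\asymp\ell^{d+1},\qquad q_2\asymp\ell^{d+3}.$$
The variable $\ell$ has density $\ell$ on $[0,\sqrt2]$, and $\int k\,ds'=\mathbb E[\rho q_1^2]=\alpha$.

Put $r_0=\epsilon^{1/(d+3)}\in[r,1]$ and $\nu=(p-p_c)(d+3)$. Then $\epsilon+q_2\asymp(r_0+\ell)^{d+3}$, and
$$Z\asymp\int_0^{\sqrt2}\frac{\ell^{2d+3}\,d\ell}{(r_0+\ell)^{2d+4+\nu}}\asymp\int_{r_0}^{\sqrt2}\ell^{-1-\nu}\,d\ell. \tag{1}$$
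For $\nu<0$ this stays bounded as $r_0\to0$, which proves (c).

For every $\nu$, (1) gives $(r_0+\ell)^{-\nu}\le CZ$, so $\rho\le C(r_0+\ell)^{-2d-4}$. By Cauchy–Schwarz and (1),
$$k\le\mathbb E[\rho q_2]\le Cr_0^{1-d}\,\mathbb E[\rho(r_0+\ell)^{2d+2}]\le Cr_0^{1-d}.$$
These estimates give (a).

Finally, $\chi\le3\mathbb E[\rho\ell q_1^2]\le CZ^{-1}\int_{r_0}^{\sqrt2}\ell^{-\nu}d\ell$. This tends to zero for $\nu\ge0$ and is $O(r_0)$ for $\nu\ge2$, which proves (b). ∎

We next remove the sampling noise. Put $\delta=r\log^3n$, and note that $r^{1-d}=nr^2$. In all three theorems, $T\le n\log^2n$.

**Lemma 2.** Let $0\le G\le Cr^{1-d}$ be a fixed function on $\mathcal S$ with $\int G\le C$. Let $F_t$ be functions of an observation, determined by $o_1,\dots,o_t$, such that
$$|F_t(o)|\le G(s),\qquad |F_{t+1}(o)-F_t(o)|\le Cr^2G(s).$$
For each fixed $A$, with probability at least $1-n^{-A}$,
$$\max_{t\le T}\Big|\frac1n\sum_{j\le t}\big(F_j(o_j)-\mathbb E_\mu F_j\big)\Big|\le C_A\delta .$$
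Here $\mathbb E_\mu$ integrates only the argument $o$, under the stationary law.

**Proof.** Let $L=\lceil3B\log n\rceil$. The first $L$ terms contribute $O(Lr^2)$. In the others, first replace $F_j$ by $F_{j-L}$.

Given $o_1,\dots,o_{j-L}$, the law of $o_j$ is within $n^{-2}$ of stationarity. So $F_{j-L}(o_j)$ has conditional mean $\mathbb E_\mu F_{j-L}+O(r^2/n)$ and conditional second moment $O(nr^2)$. After centering, each residue class modulo $L$ is a martingale difference sequence.

Freedman's inequality [20] says that if increments are bounded by $b$ and the total conditional variance by $v$, then all partial sums are $O(\sqrt{vu}+bu)$ with probability $1-2e^{-u}$. With $u=C_A\log n$, each class contributes $O(nr\log n)$. After summing the classes and dividing by $n$, the total is $O(\delta)$.

The same argument applied to $G$ gives $n^{-1}\sum_jG(s_j)=O(\log^2n)$. Undoing the replacement therefore costs $O(Lr^2\log^2n)=O(\delta)$. ∎

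Set $y_-=1/(2B^2)$ and $y_+=4B^3/(1-\gamma)^2$. For positive numbers $D=(D_i)$, define
$$k_D(s,s')=\frac1{NZ}\sum_iD_i^{-p}\phi_i(s)\phi_i(s').$$
Write $k^y$ for this kernel when $D_i=\epsilon+yq_2(b_i)$, and let $\bar k=k^1$. Also define $e_t=Q_t-\mathcal TQ_t$ and
$$W[Q](x)=\mu(x)\,\mathbb E[\Delta[Q]^2\mid x],\qquad U_0=0,\qquad U_t=\beta_2U_{t-1}+\tfrac1nW[Q_t].$$

**Lemma 3.** Fix $H$, and allow $C$ to depend on it. With probability at least $1-1/n$,
$$\sup_{s,s'}\ \sup_{y\in[y_-,y_+]}|k^y-\mathbb Ek^y|\le r, \tag{2}$$
and the following holds for every $t\in[n,T]$ such that $\|Q_j\|\le H$ for all $j<t$.

For $n\le j<t$, the output-layer denominators $D_{j,i,a}=\epsilon+\hat v_{j,i,a}$ satisfy $D_{j,i,a}\ge\frac{y_-}2(\epsilon+q_2(b_i))$ and
$$\Big|D_{j,i,a}-\epsilon-\max_{j'\le j}\int\phi_i^2\,U_{j'}(\cdot,a)\,ds\Big|\le C\delta\,(\epsilon+q_2(b_i)). \tag{3}$$
Moreover,
$$Q_t=-\frac1n\sum_{j=n}^{t-1}K_je_j+\Xi_t,\qquad\|\Xi_t\|\le C\delta, \tag{4}$$
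where $K_jh(s,a)=\int k_{D_{j,\cdot,a}}(s,s')\,(\mu h)(s',a)\,ds'$.

**Proof.** Every supremum below is over a fixed-dimensional compact set, and the functions involved have Lipschitz constants polynomial in $n$. Union bounds over polynomial-size nets therefore suffice.

The terms averaged in $k^y$ are at most $Cr^{-2d}$, and $N\ge r^{-5d-5}$. Hoeffding's inequality gives (2). We condition on an initialization satisfying it, so that $\bar k\le k+r$.

Consider a modified algorithm. It truncates $Q_t$ to $[-H,H]$ inside the TD error, and replaces each output-layer denominator by its maximum with $\frac{y_-}2(\epsilon+q_2(b_i))$. We prove the estimates for this algorithm and show that the second change is inactive for $t\ge n$. The two algorithms then agree at the stated times.

*Hidden weights.* By Lemma 1(a), each coordinate moves in total by at most $\Theta$ times its largest gradient, where
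$$\Theta=Cr^{-2d-4}\log^2n/N\le n^{2.6}/N .$$
While the hidden weights remain within distance one of initialization, the output weights are $O(\Theta)$. The hidden gradients are then $O(\Theta)$, so the hidden weights move by only $O(\Theta^2)$. By induction this holds throughout.

Thus replacing the current neurons by the $\phi_i$ changes the output-layer gradients and moments by $O(\Theta^2)=o(r^2\epsilon)$. With the actual TD errors and denominators held fixed, it changes $Q_t$ by $O(N\Theta^3)=O(n^{-2})$. We make this replacement from now on.

*Slow variation.* Lemma 1(a) now gives
$$\|Q_{t+1}-Q_t\|\le Cr^2,\qquad 0\le D_{t+1,i,a}-D_{t,i,a}\le Cr^2D_{t,i,a}. \tag{5}$$

*Second moments.* For each $(w,b)$ and action $\bar a$, apply Lemma 2 to
$$F_t(o)=\frac{\Delta[Q_t](o)^2\,\phi(s)^2\,\mathbf 1\{a=\bar a\}}{\epsilon+q_2(b)} .$$
Summation by parts against the monotone weights $\beta_2^{t-j}$ gives
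$$\Big|v_{t,i,a}-\int\phi_i^2U_t(\cdot,a)\,ds\Big|\le C\delta(\epsilon+q_2(b_i)).$$
Since $Q_t=0$ for $t\le n$, Assumptions 1 and 2 give $U_n\ge y_-$. Hence the floor on the denominators is inactive for $t\ge n$, and (3) follows.

*The update.* Up to $O(n^{-2})$,
$$Q_t(\bar s,\bar a)=-\frac1{nNZ}\sum_{j=n}^{t-1}\sum_i\phi_i(\bar s)D_{j,i,\bar a}^{-p}\,m_{j,i,\bar a}.$$
As in [2, 21], write $m_j=g_j-\frac{\beta_1}{1-\beta_1}(m_j-m_{j-1})$. By (5) and summation by parts, replacing $m_j$ by $g_j$ costs
$$O\Big(r^2+\frac{r^2}n\sum_j\bar k(\bar s,s_j)\Big)=O(\delta).$$
Finally, apply Lemma 2 to $F_j(o)=k_{D_{j,\cdot,\bar a}}(\bar s,s)\Delta[Q_j](o)\mathbf 1\{a=\bar a\}$, with $G=C\bar k(\bar s,\cdot)$. Before truncation occurs, its stationary mean is $K_je_j(\bar s,\bar a)$. This proves (4). ∎

The remaining arguments take place on the event of Lemma 3. Each $K_t$ is self-adjoint and positive semidefinite on $L^2(\mu)$. Its kernel lies between $0$ and a constant multiple of $\bar k$. So its norms on $L^1(\mu)$, $L^2(\mu)$ and bounded functions are at most a constant $C_0$ that is independent of $H$.

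We compare the network with a pointwise recursion. Let $\bar Q_t=0$ for $t\le n$, and define $\bar e_t$ and $\bar U_t$ from $\bar Q_t$ as above. For $t\ge n$, set
$$\bar Q_{t+1}=\bar Q_t-\frac{\eta_t}n\bar e_t,\qquad \eta_t=\mu\,\Gamma\big(\max_{j\le t}\bar U_j\big),\qquad \Gamma(y)=\frac1Z\,\mathbb E\frac{q_1^2}{(\epsilon+yq_2)^p}. \tag{6}$$
On $[y_-,y_+]$, the function $\Gamma$ is Lipschitz and bounded above and away from zero, uniformly in $\epsilon$.

By induction, $\|\bar Q_t\|\le B/(1-\gamma)$, the argument of $\Gamma$ stays in $[y_-,y_+]$, and $0<\eta_-\le\eta_t\le\eta_+\le n$ for constants $\eta_\pm$. Put $\tau_t=(t-n)/n$ and $\lambda=(1-\gamma)\eta_-$. Contraction of $\mathcal T$ gives
$$\|\bar Q_t-Q^*\|\le\frac B{1-\gamma}e^{-\lambda\tau_t},\qquad\|\bar e_t\|\le Ce^{-\lambda\tau_t}. \tag{7}$$

**Lemma 4.** Whenever (3) holds at time $t$, every bounded $h$ satisfies
$$|K_th-\eta_th|(x)\le C\delta\|h\|+C\int\bar k(s,s')\Big[|(\mu h)(x')-(\mu h)(x)|+\|h\|\max_{j\le t}|U_j(x')-\bar U_j(x)|\Big]ds',$$
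where $x=(s,a)$ and $x'=(s',a)$.

**Proof.** Replacing $(\mu h)(x')$ by $(\mu h)(x)$ in $K_th$ produces the first integral term. It remains to compare $(NZ)^{-1}\sum_iD_{t,i,a}^{-p}\phi_i(s)q_1(b_i)$ with $\Gamma(y)$, where $y=\max_{j\le t}\bar U_j(x)$.

By (3) and the mean value theorem, for each neuron,
$$\frac{|D^{-p}-(\epsilon+yq_2)^{-p}|}{Z}\le C\rho\Big[\delta+\frac1{\epsilon+q_2}\int\phi(s')^2\max_{j\le t}|U_j(x')-\bar U_j(x)|\,ds'\Big].$$
Multiply by $\phi(s)q_1$, use $q_1\phi(s')\le Cq_2$, and average over the neurons. Finally, (2) gives $\int k^y\,ds'=\Gamma(y)+O(r)$. ∎

**Proof of Theorem 1.** Take $H=(1+B)e^{2C_0\tau}$, and let constants in this proof depend on $\tau$. Since $\|e_j\|\le2\|Q_j\|+B$, (4) and induction give $\|Q_t\|\le H$ throughout.

Define $E_t(x)=\max_{j\le t}|Q_j(x)-\bar Q_j(x)|$ and $E_t^+(x)=\mathbb E[\max_{a'}E_t(s',a')\mid x]$. Stationarity and Assumption 2 give $\|E_t^+\|_1\le B^2\|E_t\|_1$. Also,
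$$|e_t-\bar e_t|+\max_{j\le t}|U_j-\bar U_j|\le C(E_t+E_t^+).$$
By (4) and (6),
$$E_t\le C\delta+\frac1n\sum_{j=n}^{t-1}\big(|K_j(e_j-\bar e_j)|+|(K_j-\eta_j)\bar e_j|\big).$$
Integrating and applying Lemma 4 yields
$$\|E_t\|_1\le C(\delta+\Omega_n)+\frac Cn\sum_{j=n}^{t-1}\|E_j\|_1, \tag{8}$$
where $\Psi_j=(\mu\bar e_j,\bar U_j)$ and
$$\Omega_n=\sum_a\iint(k(s,s')+r)\max_{j\le T}|\Psi_j(s',a)-\Psi_j(s,a)|\,ds\,ds' .$$

We claim that $\Omega_n\to0$. By Arzelà–Ascoli, every subsequence has a further subsequence along which $\Gamma$ converges uniformly to a Lipschitz function. Along it, the recursion for $(\bar Q,\bar U)$ is a convergent Euler scheme in the Banach space of bounded measurable functions, because its right side is Lipschitz in the past path. So $\Psi_j$ is uniformly approximated by $\Psi(j/n)$, for a fixed continuous curve $\Psi$ in that space.

After discretizing this curve, it suffices to treat finitely many fixed bounded measurable functions. Each can be approximated in $L^1$ by a Lipschitz function. The resulting error is controlled because $k+r$ has bounded marginals. For a Lipschitz function, the double integral is $O(\chi+r)$, which tends to zero by Lemma 1(b). This proves the claim.

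Gronwall's inequality in (8) gives $\|E_T\|_1\to0$. Since $E_T$ is bounded, $\|E_T\|_2\to0$. Combining this with (7) finishes the proof. ∎

**Proof of Theorem 2.** Let $\mathcal K$ be the integral operator with kernel proportional to $\mathbb E[q_2^{-p}\phi(s)\phi(s')]$, normalized so that $\mathcal K1=1$. It is well defined by Lemma 1(c).

Discarding neurons with small $\ell$ approximates $\mathcal K$ in norm by operators with continuous kernels. So $\mathcal K$ is compact on $C(\mathcal S)$. It commutes with rotations and has nonnegative spectrum. By (2) and dominated convergence, the operator with kernel $k^y$ converges in norm to $\alpha y^{-p}\mathcal K$, uniformly in $y\in[y_-,y_+]$.

*Step 1: two distinct eigenvalues.* By the Funk–Hecke formula [22], $\mathcal K$ acts on spherical harmonics of degree $j$ as a scalar $\kappa_j$. Up to a common positive factor, $\kappa_j=\mathbb E[q_2^{-p}I_j(b)^2]$, where
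$$I_j(b)=\int_b^1(u-b)\,G_j(u)\,(1-u^2)^{(d-3)/2}du .$$
The relevant Gegenbauer polynomials are $G_1(u)=u$ and $G_3(u)=((d+2)u^3-3u)/(d-1)$. Differentiating twice in $b$ verifies that
$$I_1(b)=\frac1{d-1}\int_b^1(1-u^2)^{(d-1)/2}du,\qquad I_3(b)=\frac{b(1-b^2)^{(d+1)/2}}{d^2-1}.$$
Inserting a factor $u<1$ in the first integral gives $I_1(b)>(1-b^2)^{(d+1)/2}/(d^2-1)\ge|I_3(b)|$ for $b<1$. Hence $\kappa_1>\kappa_3>0$.

*Step 2: an unstable transition kernel.* Put $z=s^{(1)}+\mathrm is^{(2)}$, $\varsigma=1-|z|^2$ and $c_d=(d+2)/(d-2)$. The functions $z$ and $z(1-c_d\varsigma)$ are spherical harmonics of degrees 1 and 3. Let
$$\psi=z(1+\mathrm i\varsigma),$$
and let $\tilde\psi=\mathcal K^{-1}\psi$, taken in the span of these two harmonics.

We have $|\psi|^2=(1-\varsigma)(1+\varsigma^2)\le1$, with equality exactly on the circle $\varsigma=0$. On that circle,
$$\tilde\psi/\psi=\kappa_1^{-1}+\mathrm ic_d^{-1}(\kappa_1^{-1}-\kappa_3^{-1})$$
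is a nonreal constant. So some complex $\sigma$ has $\operatorname{Re}\sigma>0$ and $\operatorname{Re}(\sigma\tilde\psi/\psi)<0$ there.

Scale $\sigma$ down. Then $\|\psi+\sigma\tilde\psi\|<1$: near the circle the first-order change in modulus is negative, and elsewhere $|\psi|$ is bounded away from one.

Choose a smooth probability density concentrated near $(1,0,\dots,0)$, and $\gamma<1$, such that the mean $J$ of $\psi$ under this density satisfies $\gamma|J|>\|\psi+\sigma\tilde\psi\|$. Rotating the density by an angle $u$ in the first two coordinates multiplies $J$ by $e^{\mathrm iu}$.

Let $P_1(\cdot|s)$ be the mixture of these rotations, with $e^{\mathrm iu}$ drawn from the Poisson kernel of the unit disk at $(\psi+\sigma\tilde\psi)(s)/(\gamma J)$. Then $P_1$ has a smooth density, and $\gamma P_1\psi=\psi+\sigma\tilde\psi$. Consequently,
$$\mathcal L\psi=\sigma\psi,\qquad \mathcal L:=-\mathcal K(I-\gamma P_1).$$

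The operator $\mathcal L$ is compact. Replace $(\sigma,\psi)$ by an eigenpair with the largest real part $\beta>0$, normalized so that $\|\psi\|=1$ and $\operatorname{Re}\psi\ne0$. The new $\psi$ is Lipschitz, since $\psi=\gamma(\sigma+\mathcal K)^{-1}\mathcal KP_1\psi$ and bounded operators commuting with rotations preserve Lipschitz continuity. By the spectral radius formula, for $u\ge0$ and every $\beta'>0$,
$$\|e^{u\mathcal L}\|\le Ce^{3\beta u/2},\qquad\|e^{-u\mathcal K}\|\le C_{\beta'}e^{\beta'u}. \tag{9}$$

*Step 3: the process.* Action 1 has transition density $P_1$ and is chosen with probability $\pi_1=1/(2\max P_1)$. Action 0 has density $P_0=(1-\pi_1P_1)/(1-\pi_1)$. Under this behavior policy, successive states are independent and uniform.

Each reward is an independent fair sign plus a mean. The mean is $-1$ for action 0 and $(I-\gamma P_1)V$ for action 1, where
$$V=-\xi\operatorname{Re}(e^{-\sigma\varrho^*}\psi),\qquad \varrho^*=\alpha\pi_1^{1-p}\int_0^\tau(1-e^{-1-u})^{-p}du .$$
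The constant $\xi\in(0,1/2]$ will be chosen independently of $\tau$. Assumptions 1–3 hold with $B$ independent of $\tau$ and $\xi$. Since $-1+\gamma P_0V\le V$, we have $Q^*(\cdot,1)=V$.

*Step 4: growth of the error.* We use a standard bootstrap for nonlinear instability, as in [23]. In this step, $\bar Q_t$, $\bar U_t$ and $\eta_t$ refer to (6) for the process with $V=0$. They are constant in $s$, and
$$\bar Q_t(\cdot,1)=0,\qquad \bar Q_t(\cdot,0)=\bar q_t,\qquad 0\le1+\bar q_t\le e^{-\eta_-\tau_t}.$$
Put $\varrho_t=n^{-1}\sum_{j=n}^{t-1}\eta_j(1)$. Since $\bar U_t(1)=\pi_1(1-\beta_2^t)$, we have $\varrho_T\to\varrho^*$. Define
$$A_t=\xi e^{\beta(\varrho_t-\varrho^*)},\qquad X_t=\|V\|+\max_{j\le t}\|Q_j-\bar Q_j\|,$$
$$u_t=Q_t(\cdot,1)-V,\qquad u'_t=Q_t(\cdot,0)-\bar q_t,\qquad \iota_t=(\bar q_t+2X_t)_+ .$$

Use Lemma 3 with $H=2$. While $X_t\le1$, we have $\max_{j\le t}\|U_j-\bar U_j\|\le CX_t$. Hence (3) gives, on action $a$,
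$$K_t=\eta_t(a)\mathcal K+O(X_t)+o(1)$$
in operator norm. Also $\max_aQ_t(\cdot,a)=Q_t(\cdot,1)+O(\iota_t)$. Up to terms whose partial sums are $o(1)$, (4) becomes
$$u_{t+1}=\Big(I+\frac{\eta_t(1)}n\mathcal L\Big)u_t+\frac1nO(X_t^2+\iota_t), \tag{10}$$
$$u'_{t+1}=\Big(I-\frac{\eta_t(0)}n\mathcal K\Big)u'_t+\frac1nO\big(\|u_t\|+\|V\|+X_t^2+\iota_t+X_te^{-\eta_-\tau_t}\big). \tag{11}$$
The implied constants do not depend on $\tau$ or $\xi$. For fixed $\tau$, the omitted terms change the solutions by $o(1)$. So does replacing products of the linear factors by exponentials.

Suppose that $X_j\le MA_j$ for $n\le j<t$, where $M\ge1$ and $M^2\xi$ is small. This holds at $j=n$. If $\iota_j>0$, then $1-e^{-\eta_-\tau_j}\le2MA_j\le4M\xi$. This forces first $\tau_j\le1$, and then $\tau_j\le CMA_n$. Therefore
$$\frac1n\sum_{j<t}\iota_j\le CM^2A_n^2+o(1).$$
Variation of constants in (10), with (9), gives
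$$\big\|u_t-\xi\operatorname{Re}(e^{\sigma(\varrho_t-\varrho^*)}\psi)\big\|\le CM^2A_t^2+o(1). \tag{12}$$
In particular, $\|u_t\|\le2A_t$.

Choose $\beta'$ in (9) so that the propagator of (11) from $j$ to $t$ has norm at most $C(A_t/A_j)^{1/2}$. Variation of constants in (11) then gives
$$\frac{X_t}{A_t}\le C+\frac Cn\sum_{j=n}^{t-1}e^{-\eta_-\tau_j}\frac{X_j}{A_j}.$$
By Gronwall's inequality, $X_t\le C_1A_t$, with $C_1$ independent of $M$, $\xi$ and $\tau$. Taking $M=\max(1,C_1)$ and then $\xi$ small closes the induction.

At $t=T$, (12) gives $\|u_T-\xi\operatorname{Re}\psi\|\le CM^2\xi^2+o(1)$. After decreasing $\xi$ once more,
$$\|Q_T-Q^*\|_2\ge\tfrac12\sqrt{\pi_1}\,\xi\,\|\operatorname{Re}\psi\|_{L^2(ds)}=:c_0 .$$
∎

Theorem 3 needs control over growing horizons. The next lemma adapts the doubling argument of Hulanicki [24] to time-varying kernels.

**Lemma 5.** Let $p\ge2$ and $\epsilon=r^{d+3}$. Any product of at most $un$ consecutive factors $I-K_t/n$ has supremum-norm operator norm at most $\Lambda(u):=e^{C(1+u)^\vartheta}$.

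**Proof.** Regard a product $\Pi$ as a signed kernel. Taking suprema over $x$ and over all such products, including the empty one, define
$$M_0(u)=\sup\int|\Pi|(x,dx'),\qquad M_1(u)=\sup\int\Big(1+\frac{|s-s'|}r\Big)|\Pi|(x,dx').$$
Since $\chi\le Cr$, each factor has weighted norm at most $1+C/n$. The weight is submultiplicative, so $M_1(1)\le C$. It is also subadditive, so $M_1(2u)\le2M_0(u)M_1(u)$ for integers $u\ge1$.

Write $\Pi=I-n^{-1}\sum_tK_t\Pi_t$, where the $\Pi_t$ are partial products. These are contractions on $L^2(\mu)$, and $K_t$ maps $L^2(\mu)$ to bounded functions with norm at most $Cr^{(1-d)/2}$.

Testing against functions supported in a cap shows that the mass of $|\Pi|(x,\cdot)$ within distance $Lr$ of $s$ is at most $1+CuL^{(d-1)/2}$. The remaining mass is at most $M_1(u)/L$. Choose $L=M_1(u)^{2/(d+1)}$. Then
$$M_0(u)\le CuM_1(u)^{(d-1)/(d+1)},\qquad M_1(2u)\le CuM_1(u)^{2d/(d+1)}.$$
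Iterating gives $\log M_1(2^j)\le C2^{\vartheta j}$. Monotonicity in $u$ completes the proof. ∎

**Proof of Theorem 3.** We first show that $\bar Q_t$, $\bar e_t$, $\bar U_t$ and $\eta_t$ are Lipschitz uniformly in $t$. By Assumption 3, $\mathcal T\bar Q_t$ is $C'$-Lipschitz for a constant $C'\ge1$. For $x=(s,a)$ and $x'=(s',a)$, put
$$J_t=\max\Big\{C'|s-s'|,\ \max_{j\le t}|\bar Q_j(x)-\bar Q_j(x')|\Big\}.$$
Expanding the square in $W$ shows that $\bar U_j$ for $j\le t$, and hence $\eta_t$, differ at $x$ and $x'$ by at most $CJ_t$. By (6) and (7),
$$J_{t+1}\le(1+Ce^{-\lambda\tau_t}/n)J_t .$$
Thus $J_t\le C|s-s'|$, as required.

Take $H=1+B/(1-\gamma)$, and now let $E_t=\max_{j\le t}\|Q_j-\bar Q_j\|$. While $E_t\le1$, Lemma 4 and $\chi\le Cr$ give
$$\|K_th-\eta_th\|\le C\delta(\|h\|+\operatorname{Lip}h)+CE_t\|h\|. \tag{13}$$

Let $z_t=\mathcal TQ_t-\mathcal T\bar Q_t$. Then $\|z_t\|\le\gamma E_t$ and $\operatorname{Lip}z_t\le CE_t$. Define
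$$h_n=0,\qquad h_{t+1}=h_t-\frac{\eta_t}n(h_t-z_t).$$
Convexity gives $\|h_{t+1}\|\le\gamma E_t$. Also $\operatorname{Lip}h_{t+1}\le(1-\eta_-/n)\operatorname{Lip}h_t+CE_t/n$, so $\operatorname{Lip}h_t\le CE_t$.

The remainder $\zeta_t=Q_t-\bar Q_t-h_t-\Xi_t$ satisfies $\zeta_n=0$ and
$$\zeta_{t+1}=\Big(I-\frac{K_t}n\Big)\zeta_t+\frac1n(\eta_t-K_t)(\bar e_t+h_t-z_t)-\frac1nK_t\Xi_t .$$
Lemma 5, (7) and (13) therefore imply
$$(1-\gamma)E_t\le C\delta+\frac{C\Lambda(\tau_t)}n\sum_{j=n}^{t-1}\big[\delta+E_j(e^{-\lambda\tau_j}+E_j)\big].$$

Suppose that $E_j\le[(1+\tau)\Lambda(\tau)]^{-1}$ for $j<t$. Then $Y_t=E_t/\Lambda(\tau_t)$ satisfies
$$Y_t\le C(1+\tau)\delta+\frac Cn\sum_{j=n}^{t-1}\Big[\Lambda(\tau_j)e^{-\lambda\tau_j}+\frac1{1+\tau}\Big]Y_j .$$
Since $\vartheta<1$, the coefficients of the $Y_j$ have a bounded sum. Gronwall's inequality gives
$$E_t\le C(1+\tau)\Lambda(\tau)\delta .$$
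As $(1+\tau)\Lambda(\tau)=n^{o(1)}$, this closes the induction. Adding (7) proves the theorem. ∎

No algorithm has a better exponent than that of Theorem 3. To see this, take one action, independent uniform states, and rewards in $\{-1,1\}$. Let their mean be either $0$ or $(h-|s-s_0|)_+$, with $h=cT^{-1/(d+1)}$. The two value functions differ by at least $h$ at $s_0$. The Kullback–Leibler divergence between the two samples is $O(Th^{d+1})=O(c^{d+1})$. For small $c$, Pinsker's inequality shows that every estimator has uniform error at least $h/2$, with probability at least $1/4$, on one of the two processes.

## 5. Conclusion

For a wide ReLU network on the sphere, the exponent of the AMSGrad preconditioner decides whether semi-gradient Q-learning is reliable. The threshold is $2-2/(d+3)$, and the usual square root lies below it. Using the square gives convergence for every discount factor, with the same memory and cost per step.

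The results concern one hidden layer, full state coverage and the schedule of Section 3, under which the hidden weights move very little. The constants are not optimized in $d$ or $1/(1-\gamma)$. Theorem 2 shows exponential amplification up to a fixed error, on a process whose reward depends on the training length. It does not assert that the iterates tend to infinity. The threshold for deeper networks remains open.

## References

[1] L. Baird. Residual algorithms: Reinforcement learning with function approximation. ICML, 1995.

[2] T. Fu, Q. Wu. Finite-time bounds for AMSGrad-enhanced neural TD. Journal of Computing and Electronic Information Management. Vol. 10 (2023) No. 3.

[3] S. J. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.

[4] H. Xiong, T. Xu, Y. Liang, W. Zhang. Non-asymptotic convergence of Adam-type reinforcement learning algorithms under Markovian sampling. AAAI, 2021.

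[5] T. Sun, D. Li, B. Wang. Finite-time analysis of adaptive temporal difference learning with deep neural networks. NeurIPS, 2022.

[6] F. S. Melo, S. P. Meyn, M. I. Ribeiro. An analysis of reinforcement learning with function approximation. ICML, 2008.

[7] Q. Cai, Z. Yang, J. D. Lee, Z. Wang. Neural temporal-difference learning converges to global optima. NeurIPS, 2019.

[8] P. Xu, Q. Gu. A finite-time analysis of Q-learning with neural network function approximation. ICML, 2020.

[9] J. Fan, Z. Wang, Y. Xie, Z. Yang. A theoretical analysis of deep Q-learning. L4DC, 2020.

[10] Z. Chen, J.-P. Clarke, S. T. Maguluri. Target network and truncation overcome the deadly triad in Q-learning. SIAM Journal on Mathematics of Data Science. Vol. 5 (2023).

[11] G. J. Gordon. Stable function approximation in dynamic programming. ICML, 1995.

[12] S. Wang. Q-learning with stable infinite-dimensional linear function approximation. arXiv:2608.22636, 2026.

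[13] D. Shah, Q. Xie. Q-learning with nearest neighbors. NeurIPS, 2018.

[14] P. Zhao, L. Lai. Minimax optimal Q learning with nearest neighbors. arXiv:2308.01490, 2023.

[15] H. Settai, T. Kozuno, S. Ito. On the convergence of semi-gradient TD: A mean field perspective. arXiv:2610.20014, 2026.

[16] J. Achiam, E. Knight, P. Abbeel. Towards characterizing divergence in deep Q-learning. arXiv:1903.08894, 2019.

[17] N. Qiao, S. Yue, S. Wang, J. Ren. AdamO: A collapse-suppressed optimizer for offline RL. arXiv:2605.01968, 2026.

[18] J. Chen, D. Zhou, Y. Tang, et al. Closing the generalization gap of adaptive gradient methods in training deep neural networks. IJCAI, 2020.

[19] T. Liang, D. Qiao, Y.-X. Wang, R. Parhi. Stable minima of ReLU neural networks suffer from the curse of dimensionality: The neural shattering phenomenon. NeurIPS, 2025.

[20] D. A. Freedman. On tail probabilities for martingales. Annals of Probability. Vol. 3 (1975), pp. 100-118.

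[21] A. Alacaoglu, Y. Malitsky, P. Mertikopoulos, V. Cevher. A new regret analysis for Adam-type algorithms. ICML, 2020.

[22] K. Atkinson, W. Han. Spherical Harmonics and Approximations on the Unit Sphere: An Introduction. Springer, 2012.

[23] Y. Guo, W. A. Strauss. Instability of periodic BGK equilibria. Communications on Pure and Applied Mathematics. Vol. 48 (1995), pp. 861-894.

[24] A. Hulanicki. On the spectrum of convolution operators on groups with polynomial growth. Inventiones Mathematicae. Vol. 17 (1972), pp. 135-142.
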